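# A DOUBLY EXPONENTIAL BARRIER TO CAPABILITY RETENTION IN RECURSIVE SELF-IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent retrained on its own successes can lose the ability to recover from errors while its nominal success rises. We ask whether a better learner can prevent this, or whether the data must be curated. We answer the question for learners that sample from a Bayesian posterior, with any architecture and any prior chosen before the task. Suppose such a learner trains on $N$ successful episodes per generation and has long-run nominal failure at most $R$ on a family of tasks with $n$ recovery states. Then on one of these tasks its recovery failure is at least $\frac12-O(\log\log N+\log(1+NR))/n$, where $\frac12$ is chance. A learner that is efficient on the nominal task therefore needs $N$ doubly exponential in $n$ to keep recovery. At a fixed horizon we determine the best recovery exponent to within a factor of two. We then remove the barrier without external data. Reserving one training slot per state–action pair for rollout prefixes gives regret $O(1/N)$ at every recoverable state of every finite-horizon task, with polynomial constants and after polynomially many generations.

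## 1 INTRODUCTION

In recursive self-improvement, a policy collects episodes, a filter keeps the successful ones, and the next policy imitates them. The loop is used to train both language models and robots (Zelikman et al., 2022; Bousmalis et al., 2024). With infinite data and exact imitation it is safe. No update lowers the value of any state (Russo, 2026), and from a fully supported policy the values converge to the optimum at every state (Štrupl et al., 2022; Brun & Sun, 2026).

Anonymous (2027) reports a different outcome in practice, called *silent erosion*: nominal success improves while recovery from errors deteriorates. That paper explains the effect with a two-feature logistic policy and counters it with selected external demonstrations.

This explanation leaves a basic question open. Erosion might be a defect of particular learners, which a different architecture or regularizer would remove. A lack of recovery data does not settle the matter, because the learner generates its own data. A learner that stayed uncertain between harmless actions would keep making small errors and keep practicing recovery.

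We study this question for all posterior-sampling learners at once. Our contributions are as follows:

- **A barrier for every prior.** If episodes are selected only by outcome, keeping $n$ successive recovery skills takes exponentially many episodes per generation. It takes doubly exponentially many if the learner is efficient on the nominal task (Theorem 1).
- **A matching rate.** Among learners with nominal regret $N^{-1+o(1)}$, the best worst-case recovery exponent at horizon $H$ lies between $2^{1-H}$ and $2^{2-H}$ (Theorems 1 and 2).
- **A remedy without external data.** With $S$ states and $A$ actions, $SA$ reserved prefixes give nominal regret $O(SA/N)$ and occupancy-weighted recovery regret $O(S^2A^2/N)$ (Theorem 3). Two fewer slots per state do not suffice (Proposition 3).

Posterior sampling is an idealization of training. Remark 2 states what it leaves out.

## 2 THEORETICAL ANALYSIS

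### 2.1 PRELIMINARIES

**Tasks.** A task is a Markov decision process with $S$ nonterminal states, $A\ge2$ actions at each, a start state $s_0$, and two terminal states, success and failure. Transitions may be random. The transition graph is acyclic, every nonterminal state is reachable, success is possible, and an episode contains at most $H$ decisions.

For a policy $\pi$, let $P_\pi(\tau)$ be the probability of an episode or initial segment $\tau$. Let $d_\pi(s)$ be the probability of visiting $s$, and $V_\pi(s)$ the probability of success from $s$. Write $J(\pi)=V_\pi(s_0)$, and let $V^*$ be the optimal value.

**Learners.** A learner is given by a prior $\Pi$, which is any probability measure on policies with positive action probabilities. On a training set $B=(\tau_j)_j$ it samples from
$$\Pi(d\pi\mid B)\ \propto\ \Pi(d\pi)\prod_j P_\pi(\tau_j).$$
Transition probabilities cancel in this formula, so the learner does not need to know them. Any softmax network with any distribution on its weights defines a prior. The posterior is then the Gibbs measure of the regularized behavior-cloning loss. Parameters may be shared between states in any way.

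**Definition 1** (Outcome-filtered loop). *The seed $B_0$ is any list of $N$ successful episodes. Generation $g$ draws $\pi_g\sim\Pi(\cdot\mid B_g)$ and runs it until $N$ episodes have succeeded. These episodes form $B_{g+1}$.*

**Capability measurement.** The regret at $s$ is $\Delta_\pi(s)=V^*(s)-V_\pi(s)$, and $\Delta_\pi(s_0)$ is the *nominal* regret. A state is *recoverable* if some optimal policy visits it with positive probability. Any error that leads to such a state can be repaired without loss.

### 2.2 THE LONG-RUN POLICY

All proofs are in Appendix A. The loop is a Gibbs sampler, so its limit is explicit. This observation is known in other settings (Doucet et al., 2002; Griffiths & Kalish, 2007).

**Proposition 1** (Long-run law). *From every seed, the law of $\pi_g$ converges in total variation to*
$$\nu(d\pi)\ \propto\ J(\pi)^N\,\Pi(d\pi).\tag{1}$$

The lower bound uses tasks in which one error can lead to another.

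**Definition 2** (Ladder). *There are $n$ levels, and $q=1/(2n)$. Level $i$ has a decision state $s_i$ and a recovery state $r_i$, each with two actions. Episodes start at $s_1$.*

- *At $s_i$, one action succeeds immediately and the other slips. A slip leads to $r_i$ with probability $q$ and otherwise to $s_{i+1}$, where $s_{n+1}$ means success.*
- *At $r_i$, one action succeeds and the other fails.*

*The $8^n$ ladders share their state and action labels. They differ in which state of each level is $s_i$, and in which action at each state is the slip or the failure.*

Every state of a ladder is recoverable and has $V^*=1$. No state is hard to reach: the optimal policy that always slips visits each $r_i$ with probability at least $1/(4n)$.

Let $x_i$ be the probability of slipping at $s_i$, and $w_i$ the probability of failing at $r_i$. The probability of reaching $r_i$ and the nominal failure probability are
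$$a_i=q(1-q)^{i-1}x_1\cdots x_i,\qquad F=1-J=\sum_{i=1}^n a_iw_i\le\tfrac12.\tag{2}$$
The *recovery failure* is $\bar w=\frac1n\sum_i w_i$. Random guessing gives $\bar w=\frac12$.

### 2.3 FROM NOMINAL SUCCESS TO LOST RECOVERY

**Theorem 1** (Barrier for every prior). *Let $n\ge1$ and $N\ge4$, and let $\Pi$ be any prior, possibly depending on $n$ and $N$. Let $R$ and $\varepsilon$ be the largest values of $\mathbb E_\nu F$ and $\mathbb E_\nu\bar w$ over the $8^n$ ladders. Then:*

*(i)* Loss to chance level.
$$\varepsilon\ \ge\ \frac12-\frac{2\lceil\log_2\log_2N\rceil+\log_2(1+NR)+6}{n}.\tag{3}$$

*(ii)* Rate at a fixed horizon.
$$\varepsilon\ \ge\ \frac{4^{-n-2}}{n}\,\min\Big\{1,\ \big(N R^{\,1-2^{1-n}}\big)^{-1}\Big\}.\tag{4}$$

Up to a factor of two, $NR$ is the expected number of failed rollouts per generation on the worst ladder. Call a learner *efficient* if $NR$ is bounded by a polynomial in $n$ and $\log N$. The uniform prior is efficient, since integration by parts in $x_1$ gives $NR\le1$.

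By (3), achieving $\varepsilon\le\frac14$ requires
$$N\ge2^{\Omega(n)}\ \text{ for every learner},\qquad N\ge2^{2^{\Omega(n)}}\ \text{ for every efficient learner}.$$
Both (3) and (4) become stronger as nominal performance improves. They hold even if the seed demonstrates every recovery.

The mechanism is a comparison of prevention with recovery. A prior chosen before the task cannot know which state of a level guards the other. Selection favors policies that are more reliable at the guarding state, because prevention also protects all later levels. Whenever $x_i\le w_i$, the ratio $a_i/F$ is at most the square root of its value at the previous level. After $O(\log\log N)$ levels, recovery episodes are therefore about as rare as failures.

The loss occurs in bounded time unless the prior nearly excludes some policies.

**Proposition 2** (Time to erosion). *Identify ladder policies with points of $[0,1]^{2n}$. Suppose $\Pi$ gives mass at least $\eta>0$ to every $\ell_\infty$-ball of radius $1/(32nN)$ centered in this cube. Then, from every seed, the law of $\pi_g$ is within $e^{-N}$ of $\nu$ for all $g\ge C\eta^{-2}(nN+\log(1/\eta))$, where $C$ is absolute.*

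For the uniform prior and fixed $n$, this time is polynomial in $N$. For independent standard Gaussian logits and $n=O(\log N)$, it is quasi-polynomial.

A ladder has horizon $H=n+1$. If $R=N^{-1+o(1)}$, then (4) gives $\varepsilon\ge N^{-2^{2-H}-o(1)}$. A suitable prior comes within a factor of two of this exponent on all tasks.

**Theorem 2** (Matching rate). *Fix $S$, $A$ and $\beta\in(0,\frac12)$. There is a prior such that, on every task of this size and as $N\to\infty$,*
$$\mathbb E_\nu\Delta_\pi(s_0)\le N^{-1+o(1)},\qquad \mathbb E_\nu\Delta_\pi(s)\le N^{-\beta^{H-1}+o(1)}\quad\text{for every recoverable }s.$$

So the right regularizer does preserve recovery as $N\to\infty$. However, each further step of horizon halves the best exponent it can achieve.

## 3 SELF-IMPROVEMENT WITH RESERVED PREFIXES

We now keep the simplest learner and change the data. The prior is uniform and independent across states. The posterior at each state is then a Dirichlet distribution whose parameters are one plus the action counts.

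**Definition 3** (Reserved-prefix loop). *Besides the $N$ successful episodes, the training set has $c$ slots for each state $s$. Each generation refills such a slot by running $\pi_g$ until a rollout visits $s$, and storing that rollout up to its arrival at $s$. The seed fills each slot with any path to its state.*

The loop uses no expert, no resets to intermediate states, and no model of the dynamics. A prefix records how the agent reached a state, and nothing about what to do there. On a ladder, the prefixes consist entirely of slips.

**Theorem 3** (Retention without external data). *Run the reserved-prefix loop with $c=A$ on any task, from any seed. Let $p_{\min}$ be the smallest positive transition probability. There is an absolute constant $C$ such that, for every generation*
$$g\ \ge\ C\,H^3(N+SA)^2\log(A/p_{\min})$$
*and every optimal policy $\pi^*$,*
$$\mathbb E\,\Delta_{\pi_g}(s_0)\le\frac{SA+1}{N},\qquad \sum_s d_{\pi^*}(s)\,\mathbb E\,\Delta_{\pi_g}(s)\le\frac{(SA+1)^2}{N}.\tag{5}$$

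**The separation.** On every ladder, (5) gives nominal failure at most $(4n+1)/N$ and recovery failure at most $4(4n+1)^2/N$. Thus $O(n^2)$ training episodes achieve what takes $2^{2^{\Omega(n)}}$ for any efficient outcome-filtered learner.

**Why a fixed number of slots is enough.** Describe a policy by its occupancy measure $\mu(s,a)=d_\pi(s)\pi(a\mid s)$. In these coordinates the uniform prior has density proportional to $\prod_s d_\pi(s)^{-(A-1)}$. It favors abandoning a state, because all behaviors at an abandoned state have the same occupancy.

Each slot for $s$ multiplies the long-run density by $d_\pi(s)$. With $A$ slots the bias is cancelled and the density is log-concave. The policy then reaches every recoverable state at a rate that does not vanish with $N$, and its ordinary episodes supply the recovery data.

The number of slots is optimal to within one per state.

**Proposition 3** (Too few slots). *For every $A\ge2$ there is a task with three nonterminal states such that, for each $0\le c\le A-2$, the long-run expected regret at a recoverable state tends to a positive constant as $N\to\infty$.*

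## 4 RELATED WORK

Anonymous (2027) identified silent erosion and proposed coverage-aware retention. Our results show, for posterior sampling, that the choice of architecture cannot replace such curation, and that the curation needs no demonstrations. The guarantees of Štrupl et al. (2022), Russo (2026) and Brun & Sun (2026) cited above concern exact updates. Theorem 1 bounds how much data is needed for them to persist over many generations. Work on model collapse studies the loss of rare outputs (Shumailov et al., 2024; Metta, 2026), whereas here the policy also determines which inputs it sees.

The Gibbs-sampler view of iterated learning is due to Griffiths & Kalish (2007), and related views of language-model self-improvement appear in Ren et al. (2024) and Qiu et al. (2026). Replicating latent variables to sample from a power of an objective is due to Doucet et al. (2002). The decay of redundant safeguards is a theme of evolutionary genetics (Nowak et al., 1997; Lynch, 2012).

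Reserved prefixes resemble the archive of Go-Explore (Ecoffet et al., 2021) and goal-relabeled imitation (Ghosh et al., 2021). Hazan et al. (2019) use concave functions of occupancy for exploration. The proof of Theorem 3 adapts the shrinking argument of Blum & Kalai (1999) and the conductance method for log-concave sampling (Lovász & Vempala, 2007).

## 5 CONCLUSION

When a posterior-sampling agent selects its experience by outcome alone, no prior chosen in advance keeps deep recovery skills at a polynomial data cost. Better nominal performance makes the lower bound stronger. A small record of how the agent reaches each state removes the obstruction. Two questions remain open: whether the barrier holds for gradient training that inherits its weights, and whether the number of slots can scale with a feature dimension instead of the number of states.

## A THEORY: AUXILIARY RESULTS AND PROOFS

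### A.1 AUXILIARY RESULTS AND REMARKS

We use two published results.

**Lemma 1** (Lawler & Sokal, 1988). *Let a Markov kernel $P$ be reversible for $\rho$, and put $Q(X)=\int_XP(u,X^c)\,\rho(du)$. If $Q(X)\ge\phi\,\rho(X)\rho(X^c)$ for all measurable $X$, then the spectral gap is at least $\phi^2/8$.*

Suppose also that $P$ is positive semidefinite and that the initial law has density at most $W$ with respect to $\rho$. Contraction in $L^2(\rho)$ then bounds the total variation distance after $g$ steps by
$$\sqrt W\,\exp(-g\phi^2/8).\tag{6}$$

Let $u,v$ be interior points of a convex body $K$, and let the chord through them have endpoints $u',v'$, in the order $u',u,v,v'$. Their cross-ratio distance is
$$d_K(u,v)=\frac{|u-v|\,|u'-v'|}{|u'-u|\,|v-v'|}.$$

**Lemma 2** (Lovász & Vempala, 2007). *If $\rho$ has a log-concave density on $K$, and $X_1,X_2,X_3$ is a measurable partition of $K$, then $\rho(X_3)\ge d_K(X_1,X_2)\,\rho(X_1)\rho(X_2)$.*

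*Remark 1* (Softer filters and demonstrations). Theorem 1 also holds if failed episodes are kept with a fixed probability $\omega$. In (1), $J$ becomes $1-(1-\omega)F$, and the proof uses only that this is nonincreasing in $F$ and at least $\frac12$.

Suppose instead that fixed demonstrations, relabeled along with the task, are added to every training set and leave $n'$ levels unvisited. Then (3) holds for the average over those levels, with $n'$ in place of $n$. Indeed, the added likelihood does not involve those levels, so the proof applies after numbering them consecutively.

*Remark 2* (Scope).

- The learner remembers the task only through its training set. A finite number of gradient steps from inherited weights is not covered.
- The prior must not know the task. If it knows the role of every state but not the correct actions, (8) and (10) below still give $\varepsilon\ge\frac12-(\log_2N+2)/(2n)$. The doubly exponential bound uses its ignorance of the roles.
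- Theorems 2 and 3 make no claim about states reachable only through an irreparable loss.
- Theorem 3 concerns retention, and its seed must contain a path to every state. It counts generations and stored episodes. The policy continues to make harmless slips. In the long run, (13) shows that refilling a slot for a recoverable state $s$ takes at most $SA/d_{\pi^*}(s)$ rollouts on average.

### A.2 PROOF OF PROPOSITION 1

We treat both loops together, with $c=0$ for Definition 1. Consider the joint law proportional to $\Pi(d\pi)\prod_jP_\pi(\tau_j)$, where each $\tau_j$ ranges over the possible contents of its slot.

Given $B$, the policy has the posterior law. Given $\pi$, the slots are independent and have the laws produced by refilling them. The loop therefore alternates the two conditional distributions and preserves the joint law. Summing over slot contents gives the policy marginal
$$\nu(d\pi)=Z^{-1}J(\pi)^N\prod_s d_\pi(s)^c\ \Pi(d\pi),\qquad 0<Z\le1.\tag{7}$$
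The chain $(B_g)$ has finitely many states and positive transition probabilities. It converges to its marginal $m$, and so $\pi_g$ converges to $\nu$. □

The transition operator of either chain, $(B_g)$ or $(\pi_g)$, is a conditional expectation composed with its adjoint. Both chains are therefore reversible and positive semidefinite.

### A.3 PROOF OF THEOREM 1

**Step 1: symmetrization.** Each ladder $T$ turns $\Pi$ into a law $\Pi_T$ on $\theta=(x_1,w_1,\dots,x_n,w_n)$. In these coordinates $J$ is the same function for every ladder.

Let $\bar\Pi$ be the average of the laws $\Pi_T$. It is invariant under each swap $x_i\leftrightarrow w_i$ and each reflection $x_i\mapsto1-x_i$ or $w_i\mapsto1-w_i$. The law $\bar\nu\propto J^N\bar\Pi$ is a convex combination of the long-run laws $\nu_T\propto J^N\Pi_T$. From now on, probabilities refer to $\bar\nu$ and its joint law with $B$. In particular,
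$$\mathbb EF\le R,\qquad \mathbb E\bar w\le\varepsilon.$$

**Step 2: unvisited states are at chance.** If $B$ does not visit $r_i$, its likelihood does not involve $w_i$. Reflection invariance then gives $\mathbb E[w_i\mid B]=\frac12$. Given $\theta$, a successful episode visits $r_i$ with probability at most $a_i/J\le2a_i$. With $p_i=\Pr(B\text{ visits }r_i)$, we obtain
$$\mathbb Ew_i\ge\tfrac12(1-p_i),\qquad p_i\le\mathbb E\min\{1,2Na_i\}.\tag{8}$$

**Step 3: selection favors prevention.** By (2),
$$F=b_0+b_1x_iw_i+b_2x_i,$$
where $b_0,b_1,b_2\ge0$ depend only on the other levels. Call level $i$ *ordered* if $x_i\le w_i$. Swapping an unordered level makes it ordered, preserves $\bar\Pi$, and does not decrease $J^N$. Hence
$$\Pr(\text{level }i\text{ is ordered}\mid\text{other levels})\ge\tfrac12,\qquad \mathbb Ex_i\le\mathbb Ew_i.\tag{9}$$
The number of ordered levels among the first $j$ thus stochastically dominates $\mathrm{Bin}(j,\frac12)$.

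Next, $J^N$ is nonincreasing in $x_i$. By reflection invariance, the conditional mean of $x_i$ given all other coordinates is at most $\frac12$. Removing one factor at a time gives
$$\mathbb E[x_{j+1}\cdots x_i]\le2^{-(i-j)}\qquad(0\le j<i).\tag{10}$$

**Step 4: each ordered level takes a square root.** Put $a_0=1$. At every level, $a_i\le a_{i-1}x_i\le a_{i-1}$. At an ordered level,
$$a_i^2\le a_{i-1}\,a_ix_i\le a_{i-1}\,a_iw_i\le a_{i-1}F,$$
so $a_i/F\le\sqrt{a_{i-1}/F}$. By induction, if at least $k$ of the first $j$ levels are ordered, then
$$a_j\le F^{\,1-2^{-k}}.\tag{11}$$

**Part (i).** Let $k=\lceil\log_2\log_2N\rceil$, so that $N^{2^{-k}}\le2$. When (11) holds,
$$Na_j\le N\big(F+\tfrac1N\big)^{1-2^{-k}}\le2(1+NF).$$
Fix $i$ and take $j=\lfloor i/2\rfloor$. If the first $j$ levels include $k$ ordered ones, then
$$2Na_i\le4(1+NF)\,x_{j+1}\cdots x_i.$$
Apply $\min\{1,y\}\le\sqrt y$, the Cauchy–Schwarz inequality and (10) in (8). This gives
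$$p_i\le\Pr\big(\mathrm{Bin}(\lfloor i/2\rfloor,\tfrac12)<k\big)+\min\big\{1,\ 2\sqrt{1+NR}\;2^{-i/4}\big\}.$$

The sum $\sum_{j\ge0}\Pr(\mathrm{Bin}(j,\frac12)<k)$ is the expected waiting time for $k$ heads, which is $2k$. The first terms therefore sum over $i$ to at most $4k$.

Among the second terms, those with $i\le4+2\log_2(1+NR)$ are at most one each. The rest sum to at most $(1-2^{-1/4})^{-1}<7$. Hence
$$\sum_ip_i\le4k+2\log_2(1+NR)+11.$$
Averaging the first inequality of (8) over $i$ proves (3).

**Part (ii).** Let $\delta=2^{-n-1}$. By (9), the first $n-1$ levels are all ordered with probability at least $4\delta$. Also $\mathbb Ex_n\le\mathbb Ew_n\le n\varepsilon$. By Markov's inequality, each of the events $F>R/\delta$ and $x_n>n\varepsilon/\delta$ has probability at most $\delta$. With probability at least $2\delta$, (11) therefore gives
$$a_n\le a_{n-1}x_n\le n\varepsilon\,\delta^{-2}R^{\,1-2^{1-n}}.$$

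If the right side is at most $1/(4N)$, then (8) gives $p_n\le1-\delta$, and so $\varepsilon\ge\delta/(2n)$. Otherwise $\varepsilon>\delta^2/(4nNR^{1-2^{1-n}})$. Since $\delta^2/4=4^{-n-2}$, both cases imply (4). □

### A.4 PROOF OF PROPOSITION 2

Let $X$ be a set of training sets. Let $f(\theta)$ be the probability that the policy $\theta$ generates a member of $X$. Since $J\ge\frac12$, $f$ is continuous on the closed cube. For the chain $(B_g)$,
$$m(X)=\mathbb E_\nu f,\qquad Q(X)=\mathbb E_\nu[f(1-f)].$$
Replacing $X$ by its complement if necessary, assume $f(0)\le\frac12$.

Suppose $\|\theta-\theta'\|_\infty\le r=1/(32nN)$. An episode has at most $2n$ decisions, so the two episode laws differ by at most $2nr$ in total variation. After conditioning on success they differ by at most $8nr$. Thus
$$|f(\theta)-f(\theta')|\le8nNr=\tfrac14,\qquad \frac{J(\theta')^N}{J(\theta)^N}\ge(1-4nr)^N\ge\tfrac78.$$

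Let $G=\{f\ge\frac34\}$. If $G$ is nonempty, choose $\theta_1\in G$ maximizing $J$. Along the segment from $\theta_1$ to $0$, $J$ is nondecreasing, and $f$ equals $\frac12$ at some point. On the ball of radius $r$ around that point, $f(1-f)\ge\frac3{16}$ and $J^N\ge\frac78J(\theta_1)^N$. Since $\nu(G)\le J(\theta_1)^N/Z$, we get $Q(X)\ge\eta\,\nu(G)/8$. This also holds when $G$ is empty.

Outside $G$ we have $f\le4f(1-f)$. Therefore
$$m(X)\le\nu(G)+4Q(X)\le12\,Q(X)/\eta,$$
and Lemma 1 applies with $\phi=\eta/12$.

On the ball around the center of the cube, every possible episode has probability at least $4^{-n-1}/(4n)$. Hence $\log(1/m(B_0))\le\log(1/\eta)+O(nN)$. Now apply (6) with $W=1/m(B_0)$. □

### A.5 PROOF OF THEOREM 2

**The prior.** Let $\mathcal Y$ be the set of arrays $y(s,a)\ge0$ that have a zero at every state. It is a finite union of orthants, which we equip with Lebesgue measure. Set $\pi(a\mid s)\propto e^{-y(s,a)}$.

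Choose $p>1$ with $(2-2\beta)^p>SA+1$. The prior has density proportional to $e^{-I(y)}$, where $I(y)=\sum_{s,a}y(s,a)^p$.

**Regret as a shortest path.** The *gap* of an action at $s$ is $V^*(s)$ minus the expected optimal value of its successor. An action with positive gap is a *mistake*. If there are no mistakes the theorem is trivial, so assume there is one.

Let $D_y(s)$ be the least total $y$-weight of a possible path from $s$ whose last action is a mistake, or $\infty$ if there is no such path. Regret is the expected sum of the gaps along an episode, and $e^{-y(s,a)}/A\le\pi(a\mid s)\le e^{-y(s,a)}$. Up to constants that depend on the task,
$$\Delta_\pi(s)\asymp e^{-D_y(s)}.\tag{12}$$

Let $I^*$ be the minimum of $I$ over $\{y\in\mathcal Y:D_y(s_0)\ge1\}$. This set is closed and contains the indicator of the mistakes, so the minimum is attained.

**Every minimizer has $D_y(s)\ge\beta^{H-1}$ at recoverable states.** Let $y$ be a minimizer. Put $D=\min\{D_y,1\}$, with $D=1$ at terminal states. Let $h(s,a)=0$ if $(s,a)$ is a mistake. Otherwise let $h(s,a)$ be the least value of $D$ at a possible successor. Then $y(s,a)\ge(D(s)-h(s,a))_+$.

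Suppose a non-mistake $(\hat s,\hat a)$ has $h(\hat s,\hat a)<\beta D(\hat s)$. Set $t=D(\hat s)/2>0$ and $D'=\max\{D,t\}$. Define $h'$ from $D'$ as above, and let
$$y'(s,a)=(D'(s)-h'(s,a))_+.$$

We check that $y'$ is feasible.

- If $D(s)\le t$, every non-mistake at $s$ has $y'=0$.
- If $D(s)>t$, an action with $y=0$ has $h\ge D(s)$, so it has $y'=0$. Thus $y'\in\mathcal Y$.
- Along any path from $s_0$ up to its first mistake, the weights $y'$ telescope to at least $D'(s_0)=1$.

Now compare costs. Non-mistakes have $y'\le y$, and mistakes have $y'\le\max\{y,t\}$. At $(\hat s,\hat a)$ we have $y'=t$ and $y>(2-2\beta)t$. Therefore
$$I(y')-I(y)<t^p\big(SA+1-(2-2\beta)^p\big)<0,$$
a contradiction.

So $D$ shrinks by at most the factor $\beta$ across each non-mistake. A recoverable state is reached from $s_0$ by at most $H-1$ non-mistakes, which proves the claim.

**Concentration.** Let $L=\log N$. The density of $\nu$ is proportional to
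$$\big(1-\Delta_\pi(s_0)/V^*(s_0)\big)^N e^{-I(y)}.$$
Take a minimizer $y^*$ and an orthant containing it. On the unit cube of that orthant with lowest corner $Ly^*$, (12) gives $\Delta_\pi(s_0)=O(1/N)$. The normalizer is therefore at least $\exp(-I^*L^p-O(L^{p-1}))$.

Fix $\xi\in(0,1)$. The region $D_y(s_0)<(1-\xi)L$ has unnormalized mass $\exp(-\Omega(N^\xi))$. The region $I(y)>(I^*+\xi)L^p$ has unnormalized mass $O(\exp(-(I^*+\xi/2)L^p))$. Since $p>1$, both regions have $\nu$-probability smaller than every power of $1/N$.

Outside them, $y/L$ lies in the compact set $\{D_y(s_0)\ge1-\xi,\ I(y)\le I^*+\xi\}$. As $\xi\to0$, these sets decrease to the set of minimizers. Since $D_y(s)$ is homogeneous in $y$ and $\min\{D_y(s),1\}$ is continuous, the claim and (12) give both bounds. □

### A.6 PROOF OF THEOREM 3

**Step 1: the long-run law is log-concave.** Let $K$ be the polytope of occupancy measures, and write $\mu(s)=\sum_a\mu(s,a)=d_\pi(s)$. By the flow equations, $A-1$ entries at each state determine $\mu$ affinely. In these coordinates $K$ is a convex body of dimension $S(A-1)$, and positive policies correspond bijectively to its interior.

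We have $\mu(s,a)=\mu(s)\pi(a\mid s)$, and $\mu(s)$ depends only on the policy at earlier states. In topological order, the Jacobian of $\pi\mapsto\mu$ is therefore triangular, with determinant $\prod_s\mu(s)^{A-1}$. By (7) with $c=A$, the density of $\nu$ on $K$ is proportional to
$$J(\mu)^N\prod_s\mu(s).$$
Each factor is a nonnegative affine function, so the density is log-concave.

**Step 2: long-run regret.** Let $\mu^*$ be the occupancy of $\pi^*$, and let $\Delta=J(\mu^*)-J(\mu)\ge0$ be the nominal regret. For $j\in\{0,1\}$, put $f_j=\Delta^jJ^N\prod_s\mu(s)$, which is a nonnegative polynomial on $K$. By convexity and a change of variables,
$$\int_Kf_j\big((1-t)\mu+t\mu^*\big)\,d\mu\le(1-t)^{-S(A-1)}\int_Kf_j(\mu)\,d\mu\qquad(0\le t<1).$$
Equality holds at $t=0$, so we may compare derivatives there. In the interior of $K$, wherever $f_j>0$,
$$(\mu^*-\mu)\cdot\nabla\log f_j=-j+\frac{N\Delta}{J}+\sum_s\frac{\mu^*(s)}{\mu(s)}-S.$$
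It follows that
$$\mathbb E_\nu\Big[\Delta^j\Big(\frac{N\Delta}{J}+\sum_s\frac{\mu^*(s)}{\mu(s)}\Big)\Big]\le(SA+j)\,\mathbb E_\nu\Delta^j.\tag{13}$$
Since $J\le1$, the case $j=0$ gives $\mathbb E_\nu\Delta\le SA/N$.

An agent that follows $\pi$, but switches to optimal play on reaching $s$, succeeds with probability $J(\pi)+\mu(s)\Delta_\pi(s)$. This is at most $V^*(s_0)$, so $\Delta_\pi(s)\le\Delta/\mu(s)$. The case $j=1$ now gives
$$\sum_s\mu^*(s)\,\mathbb E_\nu\Delta_\pi(s)\le(SA+1)\,\mathbb E_\nu\Delta\le\frac{SA(SA+1)}N.$$

Since $\sum_s\mu^*(s)\le H$, both bounds in (5) follow once the law of $\pi_g$ is within $1/(HN)$ of $\nu$.

**Step 3: nearby policies generate similar data.** Let $M=N+SA$ and $\delta=1/(12H\sqrt M)$. Suppose $d_K(u,v)\le\delta$. If $\ell$ is affine and nonnegative on $K$, with $\ell(v)\ge\ell(u)$, then
$$\ell(v)-\ell(u)=\big(\ell(u)-\ell(u')\big)\frac{|u-v|}{|u'-u|}\le\delta\,\ell(u).$$
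The same holds with $u$ and $v$ exchanged. So each $\log\mu(s,a)$ and each $\log\mu(s)$ differs by at most $\delta$ between the two policies.

Log-probabilities of paths then differ by at most $2H\delta$. After conditioning on acceptance into a slot, they differ by at most $4H\delta\le1$. The KL divergence for one slot is at most its $\chi^2$ divergence, which is at most
$$(e^{4H\delta}-1)^2\le64H^2\delta^2.$$
By independence and Pinsker's inequality, the laws of the two training sets differ by at most $\sqrt{32M}\,H\delta<\frac12$ in total variation. The same is then true of the laws of the next policy.

**Step 4: mixing.** Let $P$ be the kernel of $(\pi_g)$, viewed on the interior of $K$. For a measurable set $X$, define
$$X_1=\{u\in X:P(u,X^c)<\tfrac14\},\qquad X_2=\{v\in X^c:P(v,X)<\tfrac14\},$$
and let $X_3$ be the rest of $K$. Step 3 gives $d_K(X_1,X_2)\ge\delta$. By reversibility, $4Q(X)$ is at least each of $\nu(X\setminus X_1)$ and $\nu(X^c\setminus X_2)$.

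If $\nu(X_1)<\nu(X)/2$ or $\nu(X_2)<\nu(X^c)/2$, then $Q(X)\ge\nu(X)\nu(X^c)/8$. Otherwise Lemma 2 gives
$$Q(X)\ge\nu(X_3)/8\ge\delta\,\nu(X)\nu(X^c)/32.$$
Thus Lemma 1 applies with $\phi=\delta/32$.

The density of $\pi_0$ with respect to $\nu$ is $\Pr(B_0\mid\pi)/m(B_0)\le1/m(B_0)$. For a state with action counts $k_a$ summing to $k$, the uniform prior gives
$$\mathbb E_\Pi\prod_a\pi(a\mid s)^{k_a}=\binom{k}{k_1,\dots,k_A}^{-1}\binom{k+A-1}{k}^{-1}\ge A^{-2k}.$$
The seed contains at most $MH$ decisions and $Z\le1$, so $m(B_0)\ge(p_{\min}/A^2)^{MH}$. By (6), the distance to $\nu$ is at most $1/(HN)$ for all $g\ge CH^3M^2\log(A/p_{\min})$. □

### A.7 PROOF OF PROPOSITION 3

At $s_0$, one action leads to $u_1$ or $u_2$ with equal probability, and all other actions succeed. At each $u_i$, one action succeeds and the others fail. Both $u_i$ are recoverable.

Let $x$ be the probability of the first action at $s_0$, and let $z_i$ be the failure probability at $u_i$. By (7), their long-run density is proportional to
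$$x^{2c}(1-x)^{A-2}(z_1z_2)^{A-2}\big(1-x(z_1+z_2)/2\big)^N.$$
Substitute $x=t/N$ and drop the resulting power of $N$. The density then converges pointwise to, and is bounded by,
$$t^{2c}(z_1z_2)^{A-2}e^{-t(z_1+z_2)/2}.$$

Its integral over $t>0$ is a constant times $(z_1z_2)^{A-2}(z_1+z_2)^{-2c-1}$. For $c\le A-2$ this is $O(1/(z_1+z_2))$, which is integrable on $(0,1)^2$. By dominated convergence, $(z_1,z_2)$ has a limiting density on that square. The expected regret $\mathbb E_\nu z_1$ therefore has a positive limit. □
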